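\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\zero}{\mathbf{0}}
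\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\PS}{B[R]}

\title{A short proof of the dimension-free uniform concentration bound for logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Nakakita's dimension-free uniform concentration bound for logistic regression on a ball.
An elementary replacement argument compares the uniform deviation of the empirical risk with the norm of a randomly signed sum of the inputs, and a Gaussian integral controls that norm.
The resulting bound is smaller than the first of the four terms in the original one, and it needs concentration only for linear functions of a single input vector.

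\medskip
\noindent\textbf{MSC2020 Subject Classification:} Primary 62J12; secondary 60E15
\end{abstract}

\section{Introduction}

Logistic regression fits a parameter $\btheta\in\R^{p}$ to independent and identically distributed (i.i.d.) pairs $(\bX_{i},Y_{i})\in\R^{p}\times\{0,1\}$, $i=1,\ldots,n$, through the loss
\begin{equation}\label{eq:loss}
  \ell(y,t):=-y\log\sigma(t)-(1-y)\log(1-\sigma(t))=\log(1+e^{t})-yt,
\end{equation}
where $\sigma(t)=1/(1+e^{-t})$.
The empirical and population risks are
\begin{equation*}
  \Risk_{n}(\btheta):=\frac{1}{n}\sum_{i=1}^{n}\ell(Y_{i},\langle\bX_{i},\btheta\rangle),\qquad
  \Risk(\btheta):=\E[\Risk_{n}(\btheta)].
\end{equation*}
A minimizer of $\Risk_{n}$ on the ball $\PS:=\{\btheta\in\R^{p};\|\btheta\|\le R\}$ nearly minimizes $\Risk$ there whenever the uniform deviation $\sup_{\btheta\in\PS}|\Risk_{n}(\btheta)-\Risk(\btheta)|$ is small.

\citet[Theorem 1]{nakakita2026} bounds this deviation in terms of $\bSigma:=\E[\bX_{1}\bX_{1}^{\top}]$, with explicit constants, no dependence on $p$, and no model for the labels.
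The point of that theorem is that the confidence term $\log\delta^{-1}$ multiplies the spectral norm $\|\bSigma\|$ and not the trace $\tr(\bSigma)$.

This note gives a simpler proof of the theorem, constants included.
Under the same assumption, whose concentration constant is $K$, we show that with probability at least $1-2\delta$,
\begin{equation*}
  \sup_{\btheta\in\PS}|\Risk_{n}(\btheta)-\Risk(\btheta)|
  \le 4(1+\sqrt{2}K)R\sqrt{\frac{\tr(\bSigma)/2+\|\bSigma\|\log\delta^{-1}}{n}}.
\end{equation*}
The right-hand side never exceeds the first term of the original bound.

\subsection{Motivations}
The obstacle to a direct proof is the labels.
The assumption gives concentration for Lipschitz functions of the inputs, but $Y_{i}$ may depend on $\bX_{i}$ in any way, so the uniform deviation need not be such a function.
\citet{nakakita2026} overcomes this with a PAC-Bayes bound for a smoothed risk, and uses It\^{o}'s formula to express the smoothing error through the Laplacian of the loss, which contains no labels.
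Most of the work then goes into that error.

There is a cheaper way to remove the labels: they do not appear in the Lipschitz bound $|\ell(y,t)-\ell(y,t')|\le|t-t'|$.
If this bound is used to compare exponential moments \emph{before} any concentration is invoked, no smoothing is needed and no error term arises.

\subsection{Literature review}
\subsubsection{Uniform concentration for unbounded Lipschitz losses}
The closest work is \citet{nakakita2026}, and we know of no other proof of its theorem with the stated assumption and constants.
\citet{nakakita2025} treats general Lipschitz losses and obtains concentration around the expectation.
That paper assumes more, namely functional inequalities for the joint law of the label and the label-weighted input.
\citet[Theorem 4.4]{maurer2021} extend the bounded difference method to unbounded data.
Their deviation term involves the subexponential norm of $\|\bX_{1}\|$, and is therefore at least of order $\sqrt{\tr(\bSigma)\log\delta^{-1}/n}$.
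Talagrand's comparison inequality \citep[Section 8.6]{vershynin2018} gives the right order, but its constant is unspecified and it rests on the majorizing measure theorem.

\subsubsection{Sources of the techniques}
The ingredients below are classical.
Our contribution is to show that they suffice for this theorem and to arrange them into a brief argument.

Proposition \ref{prop:comparison} is a form of symmetrization followed by contraction \citep[Lemma 6.3 and Theorem 4.12]{ledoux1991}.
Applying these two steps to exponential moments is familiar in high-dimensional statistics \citep[e.g.,][Chapter 9]{wainwright2019}.
We prove both at once, using the two-point argument with an offset function from \citet[Lemma 5]{meir2003} and \citet[Proposition 4.3]{bach2024}.
\citet{nakakita2026} also uses that argument, for the expectation of the smoothing error.
Reducing convex increasing functions to $x\mapsto(x-c)_{+}$ is standard \citep[Section 4.A]{shaked2007}, and \citet{panchenko2003} uses such functions to transfer tail bounds from symmetrized processes.
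In Proposition \ref{prop:norm}, the moment calculation follows \citet[Theorem 2.1]{boucheron2013}, and the Gaussian averaging follows \citet{hsu2012}.
These references are given for credit; our proofs invoke none of their results.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $x_{+}:=\max\{x,0\}$.
The effective rank is $\er(\bSigma):=\tr(\bSigma)/\|\bSigma\|$, with $\er(\zero):=0$.
Throughout, $\varepsilon_{1},\ldots,\varepsilon_{n}$ are independent uniform signs, independent of the data, and
\begin{equation*}
  \bS:=\sum_{i=1}^{n}\varepsilon_{i}\bX_{i},\qquad
  D_{\pm}:=\sup_{\btheta\in\PS}\bigl\{\pm n\,(\Risk_{n}(\btheta)-\Risk(\btheta))\bigr\}.
\end{equation*}
Since $\Risk_{n}(\zero)=\Risk(\zero)=\log2$, both $D_{+}$ and $D_{-}$ are nonnegative.

\subsection{Paper outline}
Section \ref{sec:main} states the results, and Section \ref{sec:discussion} compares the argument with earlier ones.
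Section \ref{sec:proof} deduces the theorem from two propositions, which are proved in Appendix \ref{sec:technical}.

\section{Main results}\label{sec:main}

\subsection{Assumption}
We work under Assumption 1 of \citet{nakakita2026}, which we now recall.

\begin{definition}
A random vector $\bzeta$ in $\R^{d}$ has the \emph{concentration property with constant} $K>0$ if, whenever $\varphi:\R^{d}\to\R$ is $1$-Lipschitz, $\varphi(\bzeta)$ is integrable and
\begin{equation*}
  \Pr\left(|\varphi(\bzeta)-\E[\varphi(\bzeta)]|\ge t\right)\le2\exp(-t^{2}/K^{2})\qquad(t>0).
\end{equation*}
\end{definition}

\begin{assumption}\label{assumption}
The pairs $(\bX_{i},Y_{i})\in\R^{p}\times\{0,1\}$, $i=1,\ldots,n$, are i.i.d., and $\bX_{i}=\bfU\bLambda^{1/2}\bZ_{i}$ for an orthogonal matrix $\bfU$, a nonnegative diagonal matrix $\bLambda$, and i.i.d.\ vectors $\bZ_{i}$ in $\R^{p}$.
Moreover,
(i) $\bSigma=\bfU\bLambda\bfU^{\top}$;
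(ii) $\E[\bZ_{i}\bZ_{i}^{\top}]=\bfI_{p}$; and
(iii) $(\bZ_{1},\ldots,\bZ_{n})\in\R^{np}$ has the concentration property with constant $K$.
\end{assumption}

The inputs need not be centred, and the conditional law of $Y_{i}$ given $\bX_{i}$ is arbitrary.
We abbreviate $\kappa:=1+\sqrt{2}K$.

\subsection{Main theorem}
Part (b) below is Theorem 1 of \citet{nakakita2026}, and part (a) is the stronger statement that our argument produces.

\begin{theorem}\label{thm:main}
Let $n\in\N$ and $R\ge0$, and let Assumption \ref{assumption} hold.
\begin{itemize}
\item[(a)] For every $\delta\in(0,1/2]$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:new}
  \sup_{\btheta\in\PS}|\Risk_{n}(\btheta)-\Risk(\btheta)|
  \le4\kappa R\sqrt{\frac{\tr(\bSigma)/2+\|\bSigma\|\log\delta^{-1}}{n}}.
\end{equation}
\item[(b)] For every $\delta\in(0,1/6]$, with probability at least $1-6\delta$,
\begin{align}
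  &\sup_{\btheta\in\PS}|\Risk_{n}(\btheta)-\Risk(\btheta)|\notag\\
  &\quad\le\sqrt{\frac{27(\log\delta^{-1}+(1+\sqrt{3}K)^{2}(\tr(\bSigma)/12+\|\bSigma\|R^{2}\log\delta^{-1}))(1+6R^{2})}{n}}\notag\\
  &\qquad+2R\sqrt{\frac{\tr(\bSigma)}{n}}
  +\sqrt{\frac{78K^{2}(256+R^{2}\tr(\bSigma))}{n}}
  +\frac{9K^{2}R\|\bSigma\|\sqrt{\log\delta^{-1}}}{n}.\label{eq:old}
\end{align}
\end{itemize}
\end{theorem}

\subsection{Uniform law of large numbers}
Taking $\delta=n^{-2}$ in \eqref{eq:new} for $n\ge2$ and applying the Borel--Cantelli lemma recovers Corollary 2 of \citet{nakakita2026}.

\begin{corollary}
Fix $R\ge0$ and $K>0$.
For each $n$, let $\Risk_{n}$ be computed from a sample of size $n$ satisfying Assumption \ref{assumption} with constant $K$, dimension $p_{n}$, and second moment matrix $\bSigma_{n}$, all on one probability space.
If $\sup_{n}\|\bSigma_{n}\|<\infty$ and $\er(\bSigma_{n})/n\to0$, then
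\begin{equation*}
  \sup_{\btheta\in\R^{p_{n}};\,\|\btheta\|\le R}|\Risk_{n}(\btheta)-\E[\Risk_{n}(\btheta)]|\to0\quad\text{almost surely.}
\end{equation*}
\end{corollary}

\subsection{Idea of the proof}
We replace the centred losses, one at a time, by the linear functions $2\varepsilon_{i}\langle\bX_{i},\btheta\rangle$.
No replacement decreases the expected supremum, even when an arbitrary bounded offset $b(\btheta)$ is added.
An offset that charges a fee $c$ for leaving $\btheta=\zero$ turns this statement about expectations into one about tails:
\begin{equation}\label{eq:hinge}
  \E[(D_{\pm}-c)_{+}]\le\E[(2R\|\bS\|-c)_{+}]\qquad(c\ge0).
\end{equation}
It remains to control $\|\bS\|$, which involves neither the labels nor the loss.
Averaging the moment generating function of $\bS$ over a Gaussian argument does this.

\section{Discussions}\label{sec:discussion}
The classical argument bounds $\E[D_{\pm}]$ by a Rademacher complexity and then treats $D_{\pm}-\E[D_{\pm}]$ by McDiarmid's inequality.
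Its first half is the case $c=0$ of \eqref{eq:hinge}.
The product $\tr(\bSigma)\log\delta^{-1}$ comes from its second half, which measures the influence of an observation by the whole norm $\|\bX_{i}\|$.
Keeping every $c\ge0$ makes that second half unnecessary.

The proof of \citet{nakakita2026} has three components.
The first is a PAC-Bayes inequality combined with It\^{o}'s formula.
The second is a Bernstein-type inequality for the remainder, obtained from Hermite polynomial estimates of its gradient, a Lipschitz extension, and a truncation lemma.
The third bounds the expected remainder through an Ornstein--Uhlenbeck identity, symmetrization, and contraction.
Of these tools we retain only symmetrization and contraction, whose proof is the display \eqref{eq:onestep} used $n$ times.
The one tool we add is the Gaussian integral \eqref{eq:gaussian}.

The argument also shows what the theorem depends on.
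It uses only two properties of the loss: $\ell(y,\cdot)$ is $1$-Lipschitz, and $\ell(y,0)$ does not depend on $y$.
The concentration property enters only through its consequence
\begin{equation}\label{eq:cosh}
  \E[\cosh\langle\bv,\bX_{1}\rangle]\le\exp\left(\kappa^{2}\langle\bSigma\bv,\bv\rangle/2\right)\qquad(\bv\in\R^{p}).
\end{equation}
Hence \eqref{eq:new} holds for any i.i.d.\ sample and any $\kappa>0$ satisfying \eqref{eq:cosh}.
For centred Gaussian inputs, for example, one can take $\kappa=1$.

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Preliminary results}

\begin{proposition}[Comparison with a signed sum]\label{prop:comparison}
Under Assumption \ref{assumption}, for every $a>0$ and either sign,
\begin{equation*}
  \E\left[\exp(aD_{\pm}^{2})\right]\le\E\left[\exp(4aR^{2}\|\bS\|^{2})\right].
\end{equation*}
\end{proposition}

\begin{proposition}[Norm of the signed sum]\label{prop:norm}
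Under Assumption \ref{assumption}, if $\bSigma\neq\zero$, then
\begin{equation*}
  \E\left[\exp\left(\frac{\|\bS\|^{2}}{4n\kappa^{2}\|\bSigma\|}\right)\right]\le\exp\left(\frac{\er(\bSigma)}{2}\right).
\end{equation*}
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) If $R=0$ or $\bSigma=\zero$, then almost surely $\Risk_{n}=\Risk=\log2$ on $\PS$.
Otherwise, set $a:=1/(16n\kappa^{2}R^{2}\|\bSigma\|)$.
The two propositions give $\E[\exp(aD_{\pm}^{2})]\le\exp(\er(\bSigma)/2)$, so by Markov's inequality,
\begin{equation*}
  \Pr\left(aD_{\pm}^{2}>\er(\bSigma)/2+\log\delta^{-1}\right)\le\delta.
\end{equation*}
The left-hand side of \eqref{eq:new} is $\max\{D_{+},D_{-}\}/n$, and a union bound over the two signs proves (a).

(b) We have $16\kappa^{2}\le27(1+\sqrt{3}K)^{2}$ and
\begin{equation*}
  R^{2}\left(\frac{\tr(\bSigma)}{2}+\|\bSigma\|\log\delta^{-1}\right)
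  \le\left(\frac{\tr(\bSigma)}{12}+\|\bSigma\|R^{2}\log\delta^{-1}\right)(1+6R^{2}),
\end{equation*}
because both terms on the left occur in the expansion of the product on the right.
So the right-hand side of \eqref{eq:new} is at most the first term on the right-hand side of \eqref{eq:old}, and (b) follows from (a).
\end{proof}

\begin{appendices}
\section{Proofs of the technical results}\label{sec:technical}

\subsection{Proof of Proposition \ref{prop:comparison}}

\begin{proof}
Fix the sign, and put $f_{i}(\btheta):=\pm\ell(Y_{i},\langle\bX_{i},\btheta\rangle)$ and $\bar{f}_{i}:=f_{i}-\E[f_{i}]$.
By \eqref{eq:loss}, $\partial_{t}\ell(y,t)=\sigma(t)-y\in[-1,1]$ and $\ell(y,0)=\log2$.
Hence
\begin{equation}\label{eq:lipschitz}
  |f_{i}(\btheta)-f_{i}(\btheta')|\le|\langle\bX_{i},\btheta-\btheta'\rangle|,\qquad\bar{f}_{i}(\zero)=0.
\end{equation}
All suprema below run over a fixed countable dense set $T\subset\PS$ containing $\zero$.
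By continuity, this does not change $D_{\pm}$.
The suprema are measurable, and they are integrable because $|f_{i}|\le\log2+R\|\bX_{i}\|$ on $T$.

(Step 1: one observation.)
Let $b:T\to\R$ be bounded and deterministic.
Since $b+\bar{f}_{i}=\frac12(b+2f_{i})+\frac12\E[b-2f_{i}]$,
\begin{align}
  \E\sup_{\btheta}\{b(\btheta)+\bar{f}_{i}(\btheta)\}
  &\le\tfrac12\E\sup_{\btheta}\{b(\btheta)+2f_{i}(\btheta)\}
     +\tfrac12\E\sup_{\btheta'}\{b(\btheta')-2f_{i}(\btheta')\}\notag\\
  &\le\tfrac12\E\sup_{\btheta,\btheta'}\{b(\btheta)+b(\btheta')+2|\langle\bX_{i},\btheta-\btheta'\rangle|\}\notag\\
  &=\tfrac12\E\sup_{\btheta,\btheta'}\{b(\btheta)+b(\btheta')+2\langle\bX_{i},\btheta-\btheta'\rangle\}\notag\\
  &=\E\sup_{\btheta}\{b(\btheta)+2\varepsilon_{i}\langle\bX_{i},\btheta\rangle\}.\label{eq:onestep}
\end{align}
The second line merges the two suprema and uses \eqref{eq:lipschitz}.
The third holds because $\btheta$ and $\btheta'$ can be exchanged.
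The fourth splits the supremum again, into one term for each value of $\varepsilon_{i}$.

(Step 2: all observations.)
For $j=1,\ldots,n$ in turn, condition on $\{(\bX_{i},Y_{i},\varepsilon_{i});i\neq j\}$ and apply \eqref{eq:onestep} to the $j$-th observation with the offset
\begin{equation*}
  b(\btheta)+\sum_{i<j}2\varepsilon_{i}\langle\bX_{i},\btheta\rangle+\sum_{i>j}\bar{f}_{i}(\btheta).
\end{equation*}
This is allowed because the offset is bounded in $\btheta$ and independent of $(\bX_{j},Y_{j},\varepsilon_{j})$.
Taking expectations and combining the $n$ inequalities gives
\begin{equation}\label{eq:allsteps}
  \E\sup_{\btheta}\Bigl\{b(\btheta)+\sum_{i=1}^{n}\bar{f}_{i}(\btheta)\Bigr\}
  \le\E\sup_{\btheta}\{b(\btheta)+2\langle\bS,\btheta\rangle\}.
\end{equation}

(Step 3: choice of the offset.)
Given $c\ge0$, take $b(\zero)=0$ and $b(\btheta)=-c$ for $\btheta\neq\zero$.
Then $\sup(b+F)=(\sup F-c)_{+}$ for every bounded $F:T\to\R$ with $F(\zero)=0$.
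Both $\sum_{i}\bar{f}_{i}$ and $2\langle\bS,\cdot\rangle$ vanish at $\zero$, and their suprema are $D_{\pm}$ and $2R\|\bS\|$.
So \eqref{eq:allsteps} becomes \eqref{eq:hinge}.
Finally, $\Phi(x):=\exp(ax^{2})$ has $\Phi'(0)=0$ and $\Phi''\ge0$, and Taylor's formula reads
\begin{equation*}
  \Phi(x)=1+\int_{0}^{\infty}(x-c)_{+}\,\Phi''(c)\,\diff c\qquad(x\ge0).
\end{equation*}
Integrating \eqref{eq:hinge} against $\Phi''(c)\,\diff c$ and using Tonelli's theorem gives $\E[\Phi(D_{\pm})]\le\E[\Phi(2R\|\bS\|)]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:norm}}

\begin{proof}
(Step 1: one direction.)
Let $\xi:=\langle\bu,\bZ_{1}\rangle$ for a unit vector $\bu$.
Then $|\E[\xi]|\le\E[\xi^{2}]^{1/2}=1$.
As $\xi$ is a $1$-Lipschitz function of $(\bZ_{1},\ldots,\bZ_{n})$, for every integer $k\ge1$,
\begin{equation*}
  \E\left[(\xi-\E[\xi])^{2k}\right]\le\int_{0}^{\infty}2kt^{2k-1}\cdot2e^{-t^{2}/K^{2}}\,\diff t
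  =2K^{2k}k!\le(\sqrt{2}K)^{2k}k!.
\end{equation*}
Minkowski's inequality now gives $\E[\xi^{2k}]\le\kappa^{2k}k!$.
Since $(2k)!/k!=\prod_{j=1}^{k}(k+j)\ge2^{k}k!$,
\begin{equation*}
  \E[\cosh(s\xi)]\le\sum_{k=0}^{\infty}\frac{(\kappa s)^{2k}k!}{(2k)!}\le\exp(\kappa^{2}s^{2}/2)\qquad(s\in\R).
\end{equation*}
This proves \eqref{eq:cosh}, because $\langle\bv,\bX_{1}\rangle=\langle\bLambda^{1/2}\bfU^{\top}\bv,\bZ_{1}\rangle$ and $\|\bLambda^{1/2}\bfU^{\top}\bv\|^{2}=\langle\bSigma\bv,\bv\rangle$.

(Step 2: Gaussian averaging.)
By independence and \eqref{eq:cosh}, for all $\bv\in\R^{p}$,
\begin{equation*}
  \E[\exp\langle\bv,\bS\rangle]=\left(\E[\cosh\langle\bv,\bX_{1}\rangle]\right)^{n}
  \le\exp\left(n\kappa^{2}\langle\bSigma\bv,\bv\rangle/2\right).
\end{equation*}
Substitute $\bv=\bG/\sqrt{2n\kappa^{2}\|\bSigma\|}$, where $\bG\sim\mathcal{N}(\zero,\bfI_{p})$ is independent of $\bS$, and average over $\bG$ using Tonelli's theorem.
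With $\rho_{1},\ldots,\rho_{p}\in[0,1]$ denoting the eigenvalues of $\bSigma/\|\bSigma\|$, we obtain
\begin{equation}\label{eq:gaussian}
  \E\left[\exp\left(\frac{\|\bS\|^{2}}{4n\kappa^{2}\|\bSigma\|}\right)\right]
  \le\E\left[\exp\left(\frac{\langle\bSigma\bG,\bG\rangle}{4\|\bSigma\|}\right)\right]
  =\prod_{j=1}^{p}\left(1-\frac{\rho_{j}}{2}\right)^{-1/2}.
\end{equation}
For $\rho\in[0,1]$ we have $(1-\rho/2)^{-1}\le1+\rho\le e^{\rho}$.
The product is therefore at most $\exp(\sum_{j}\rho_{j}/2)=\exp(\er(\bSigma)/2)$.
\end{proof}
\end{appendices}

\end{document}
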